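# Spurious spatial coefficients in SAR models: when unequal variances produce a checkerboard

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what the maximum likelihood estimator of a spatial autoregressive (SAR) model with region-specific coefficients and one innovation variance reports when the regions are independent but have unequal variances. The score is then unbiased and the ordinary SAR estimator is consistent, yet the specific coefficients need not converge to zero.

For bipartite maps, such as rook grids, the problem is solved completely. The estimator is consistent if and only if an explicit eigenvalue $\Lambda$ is at most one. Otherwise it approaches a checkerboard, unique up to sign, in which every coefficient is nonzero and the largest has absolute value at least $\min\{1,\sqrt{\Lambda-1}\}$.

For a map with chromatic number $\chi$, consistency holds when $\Lambda\le1$ and fails when $\Lambda>\chi-1$. In between, deciding consistency is coNP-hard, even for planar maps. It follows that maximizing the likelihood is NP-hard. Fitting one variance per region removes the spurious coefficients.

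## 1. Introduction

The SAR model of Cliff and Ord (1973) describes dependence between neighboring regions by a single coefficient. Cruz, Romero and Melo (2025) give each region its own coefficient of influence:

$$
y_{it}=\sum_{j=1}^n\rho_jw_{ij}y_{jt}+\alpha_i+\mathbf x_{it}^\top\boldsymbol\beta+\epsilon_{it},\qquad i=1,\dots,n,\quad t=1,\dots,T. \tag{1}
$$

Here regional intercepts $\alpha_i$ have been included among the regressors. For fixed $n$ and $T\to\infty$, those authors study Gaussian maximum likelihood with a common variance, together with an instrumental variable estimator for heteroskedastic data. They decide whether specific coefficients are needed by comparing the likelihood estimate with the ordinary SAR estimate. In their application they reject both a common coefficient and a common variance. This suggests a question: can unequal variances alone make the likelihood report specific coefficients for regions that are independent?

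Known results point to a negative answer. Lin and Lee (2010) showed that heteroskedasticity can make the ordinary SAR likelihood inconsistent by biasing its score. Liu and Yang (2015) studied when this bias disappears and how to correct it. Under spatial independence there is no such bias, whatever the variances.

Coefficients of the form (1) also appear in Peng (2019) and Zhu et al. (2019), under sparsity. Aquaro, Bailey and Pesaran (2021) attach the coefficient to the receiving region and fit a correctly specified variance for each region. Outside spatial statistics, misspecified variances are known to distort graph selection in linear structural equations (Loh and Bühlmann, 2014), and Gaussian likelihoods can be multimodal (Drton and Richardson, 2004).

None of these works determines the global maximum of the likelihood of (1) under independence, which is the purpose of this paper. Theorem 1 gives sharp bounds for arbitrary maps. Theorem 2 gives the exact threshold and the limit of the estimator for bipartite maps. Theorem 3 shows that no efficiently checkable criterion covers all planar maps unless P = NP. Proposition 1 gives a remedy, and Section 3 evaluates the effect on some lattices.

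## 2. The likelihood under spatial independence

The following assumptions are used throughout.

**Assumption 1.** The weights are $w_{ij}=a_{ij}/d_i$, where $a_{ij}=a_{ji}\ge0$, $a_{ii}=0$ and $d_i=\sum_ja_{ij}$. The *map*, that is, the graph with an edge wherever $a_{ij}>0$, is connected and not complete.

**Assumption 2.** Equation (1) holds with $\boldsymbol\rho=\mathbf 0$. The $n$ series $(\mathbf x_{it},\epsilon_{it})_{t\ge1}$ are mutually independent, jointly stationary and ergodic, with finite second moments. Moreover, $\mathbb E\epsilon_{it}=0$, $\operatorname{Var}(\epsilon_{it})=\sigma_i^2>0$, $\operatorname{Cov}(\mathbf x_{it},\epsilon_{it})=\mathbf 0$, and $\sum_i\operatorname{Var}(\mathbf x_{it})$ is positive definite. The model may have no covariates.

Let $\mathbf W=(w_{ij})$ and $\mathbf P=\operatorname{diag}(\boldsymbol\rho)$. Up to a constant, the concentrated log-likelihood with a common variance is

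$$
\ell(\boldsymbol\rho)=T\ln\det(\mathbf I-\mathbf{WP})-\frac{nT}{2}\ln\hat\sigma^2(\boldsymbol\rho),
$$

where

$$
\hat\sigma^2(\boldsymbol\rho)=\min_{\mathbf a,\mathbf b}\frac1{nT}\sum_{t=1}^T\|(\mathbf I-\mathbf{WP})\mathbf y_t-\mathbf a-\mathbf X_t\mathbf b\|^2 .
$$

The determinant is positive on $(-1,1)^n$ and nonnegative on its closure. With $\ln0=-\infty$, let $\hat{\boldsymbol\rho}$ be any maximizer of $\ell$ on $[-1,1]^n$. All limits are taken with $n$ fixed and $T\to\infty$.

Define

$$
\bar\sigma^2=\frac1n\sum_i\sigma_i^2,\qquad s_j=\frac{\operatorname{Var}(y_{jt})}{\bar\sigma^2},\qquad \kappa_j=s_j\sum_iw_{ij}^2,
$$

and

$$
v(\boldsymbol\rho)=1+\frac1n\sum_j\kappa_j\rho_j^2,\qquad F(\boldsymbol\rho)=\ln\det(\mathbf I-\mathbf{WP})-\frac n2\ln v(\boldsymbol\rho). \tag{2}
$$

Then $F(\mathbf 0)=0$. Since $e^F$ is continuous, the set $\mathcal M$ of maximizers of $F$ on $[-1,1]^n$ is nonempty and compact.

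**Lemma 1.** *Almost surely, $T^{-1}\{\ell(\boldsymbol\rho)-\ell(\mathbf 0)\}=F(\boldsymbol\rho)+o(1)$, where the remainder and its first two derivatives tend to zero uniformly on $[-1,1]^n$. In particular, $\operatorname{dist}(\hat{\boldsymbol\rho},\mathcal M)\to0$ almost surely.*

*Proof.* The function $\hat\sigma^2$ is a quadratic polynomial in $\boldsymbol\rho$. Its coefficients are functions of the sample moments, continuous at the population moments. By the ergodic theorem they converge to the coefficients of

$$
\min_{\mathbf b}\frac1n\mathbb E\big\|\boldsymbol\epsilon_t+\tilde{\mathbf X}_t(\boldsymbol\beta-\mathbf b)-\mathbf{WP}\tilde{\mathbf y}_t\big\|^2,
$$

where a tilde denotes centering. As $w_{ii}=0$, the $i$-th entry of $\mathbf{WP}\tilde{\mathbf y}_t$ is independent of region $i$. The minimum is therefore attained at $\mathbf b=\boldsymbol\beta$ and equals $\bar\sigma^2v(\boldsymbol\rho)\ge\bar\sigma^2$. This proves the first claim. The second follows because the supremum of $F$ outside any neighborhood of $\mathcal M$ is smaller than $\max F$. ∎

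Let $\mathbf S$ be the symmetric matrix with entries $S_{ij}=a_{ij}/\sqrt{d_id_j}$. It is similar to $\mathbf W$ through a positive diagonal matrix. Hence its spectral norm is one, and $\det(\mathbf I-\mathbf{WP})=\det(\mathbf I-\mathbf{SP})$.

Put $\mathbf D=\operatorname{diag}(\kappa_j)$, and let $\mathbf N$ have entries $N_{ij}=S_{ij}^2=w_{ij}w_{ji}$. Expanding (2) gives

$$
F(\boldsymbol\rho)=-\tfrac12\boldsymbol\rho^\top(\mathbf D+\mathbf N)\boldsymbol\rho+O(\|\boldsymbol\rho\|^3). \tag{3}
$$

There is no linear term, so the true value is always a stationary point of $F$. The results below are stated in terms of

$$
\Lambda=\max_{\mathbf z\ne\mathbf 0}\frac{\mathbf z^\top\mathbf N\mathbf z}{\mathbf z^\top\mathbf D\mathbf z}, \tag{4}
$$

which is the Perron root of the irreducible nonnegative matrix $\mathbf D^{-1}\mathbf N$.

The next lemma handles equality in Hadamard's inequality.

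**Lemma 2.** *Let $\mathbf D_1$ and $\mathbf D_2$ be positive diagonal matrices. If $\mathbf D_1(\mathbf I-\mathbf{WP})\mathbf D_2$ has orthogonal columns, then $\boldsymbol\rho=\mathbf 0$.*

*Proof.* Suppose that $j$ and $k$ are neighbors with $\rho_j\ne0=\rho_k$. Column $k$ is a nonzero multiple of the $k$-th basis vector, and entry $(k,j)$ is nonzero, which contradicts orthogonality. By connectedness, either $\boldsymbol\rho=\mathbf 0$ or no $\rho_j$ vanishes.

The map is not complete, so it has two regions $j,k$ at distance two. The inner product of their columns is a positive multiple of $\rho_j\rho_k$. This excludes the second possibility. ∎

### 2.1. Arbitrary maps

**Theorem 1.** *Let $\chi$ be the chromatic number of the map.*

1. *If $\Lambda\le1$, then $\mathcal M=\{\mathbf 0\}$ and $\hat{\boldsymbol\rho}\to\mathbf 0$ almost surely.*
2. *If $\Lambda>\chi-1$, then $\max F>0$. Moreover, there is a neighborhood of $\mathbf 0$ that, almost surely, contains no local maximizer of $\ell$ for all large $T$.*

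*Proof.* Let $\mathbf h$ be a positive vector with $\mathbf{Nh}=\Lambda\mathbf{Dh}$, and let $\mathbf H=\operatorname{diag}(\mathbf h)$. Column $j$ of $\mathbf H^{1/2}(\mathbf I-\mathbf{SP})\mathbf H^{-1/2}$ has squared length

$$
1+\rho_j^2\sum_iN_{ij}h_i/h_j=1+\Lambda\kappa_j\rho_j^2 .
$$

If $\Lambda\le1$, Hadamard's inequality and the arithmetic–geometric mean inequality give

$$
\det(\mathbf I-\mathbf{WP})^2\le\prod_j(1+\Lambda\kappa_j\rho_j^2)\le v(\boldsymbol\rho)^n .
$$

Thus $F\le0$. Equality forces the columns to be orthogonal, and then $\boldsymbol\rho=\mathbf 0$ by Lemma 2. Part 1 follows from Lemma 1.

Part 2 rests on Hoffman's (1970) eigenvalue bound, whose proof is short. Take a proper coloring, and assign the $\chi$-th roots of unity to the colors by a uniformly random bijection. Let $z_j$ be $h_j$ times the root assigned to the color of $j$. For neighbors, $\mathbb E(\bar z_iz_j)=-h_ih_j/(\chi-1)$. Hence

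$$
\mathbb E\,\mathbf z^*(\mathbf D+\mathbf N)\mathbf z=\Big(1-\frac{\Lambda}{\chi-1}\Big)\mathbf h^\top\mathbf D\mathbf h<0 .
$$

So $\mathbf D+\mathbf N$ has a negative eigenvalue, and (3) gives $\max F>0$. The second derivative of $F$ along the corresponding eigenvector is bounded below by a positive constant near $\mathbf 0$. By Lemma 1, the same is eventually true of $\ell/T$, which excludes local maxima there. ∎

For example, the estimator is inconsistent on every planar map with $\Lambda>3$. The constant $\chi-1$ cannot be lowered for any $\chi$, as shown at the end of Appendix B. The constant $1$ cannot be raised, because the two bounds meet when $\chi=2$.

### 2.2. Bipartite maps

Suppose that there are signs $\tau_j\in\{-1,1\}$ such that neighbors have opposite signs. This holds for chains, trees and the rook grids used in the simulations of Cruz et al. (2025).

**Theorem 2.** *On a bipartite map, $\hat{\boldsymbol\rho}$ is consistent if and only if $\Lambda\le1$. If $\Lambda>1$, there is a vector $\boldsymbol\rho^*$ with the following properties.*

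1. *$\mathcal M=\{\boldsymbol\rho^*,-\boldsymbol\rho^*\}$.*
2. *$\tau_j\rho_j^*>0$ for every region $j$.*
3. *$\max_j|\rho_j^*|\ge\min\{1,\sqrt{\Lambda-1}\}$.*
4. *Suppose that each centered regional series has the same law as its negative, as in the Gaussian case, and that ties between maximizers are broken symmetrically in sign. Then $\hat{\boldsymbol\rho}$ converges in distribution to the law with mass $1/2$ at each of $\pm\boldsymbol\rho^*$.*

*Proof.* See Appendix A. ∎

Part 2 shows that the error is global. A low variance in one small zone can be enough to make $\Lambda>1$, and then every region receives a nonzero limiting coefficient. The proof also characterizes the limit: the vector of squares $(\rho_j^{*2})$ maximizes the ratio of a strictly concave function to an affine function.

The first corollary expresses the threshold in terms of the variances. Let $\pi_j$ be proportional to $d_j^{-2}\sum_iw_{ij}^2$, with $\sum_j\pi_j=1$.

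**Corollary 1.** *On every map,*

$$
\frac1{\sum_j\pi_js_j}\le\Lambda\le\frac1{\min_js_j}, \tag{5}
$$

*and the first inequality is strict unless all $s_j$ are equal. In particular, on a regular bipartite map with $a_{ij}\in\{0,1\}$ and no covariates, $\hat{\boldsymbol\rho}$ is consistent if and only if $\sigma_1^2=\dots=\sigma_n^2$.*

*Proof.* For $z_j=1/d_j$, direct calculation gives $(\mathbf{Nz})_j=z_j\sum_iw_{ij}^2=(\mathbf{Dz})_j/s_j$. The upper bound is then the Collatz–Wielandt bound for the Perron root. The lower bound is the quotient (4) at $\mathbf z$. It equals $\Lambda$ only if $\mathbf z$ is an eigenvector of $\mathbf D^{-1}\mathbf N$, that is, only if the $s_j$ are equal.

In the last statement, $\pi$ is uniform and the $s_j$ have mean one. So $\Lambda=1$ for equal variances and $\Lambda>1$ otherwise. ∎

Thus the homoskedastic model without covariates lies exactly at the threshold on every bipartite map. If $\pi$ is not uniform, suitable changes of order $\delta$ in the variances raise $\Lambda$ by order $\delta$. They then produce coefficients of order at least $\sqrt\delta$. Strong covariates protect the estimator because they increase the $s_j$.

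**Corollary 2.** *Let the map be bipartite, with $\Lambda>1$.*

1. *The ordinary SAR estimator tends to zero. The likelihood ratio statistic for the true hypothesis $\rho_1=\dots=\rho_n$, divided by $T$, tends to $2\max F>0$. Both limits are almost sure.*
2. *Keep the law of the covariates and innovations, but generate the data from (1) with coefficients $\boldsymbol\rho_0$. For every $\delta>0$ and all sufficiently small $\boldsymbol\rho_0$, almost surely $\limsup\operatorname{dist}(\hat{\boldsymbol\rho},\{\pm\boldsymbol\rho^*\})\le\delta$.*

*Proof.* The eigenvalues of $\mathbf W$ are real and sum to zero. The inequality $\ln(1-x)\le-x$ gives $\ln\det(\mathbf I-\rho\mathbf W)\le0$, so $F(\rho\mathbf 1)<0$ for $\rho\ne0$. Part 1 follows from Lemma 1.

In part 2, the limit of $\hat\sigma^2$ is a quadratic polynomial whose coefficients are continuous in $\boldsymbol\rho_0$. The limit criterion therefore differs from $F$ by a uniformly small function when $\boldsymbol\rho_0$ is small. Its maximizers then lie within $\delta$ of $\mathcal M$. ∎

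The failure is therefore not confined to exact independence. With a small common positive coefficient, the estimates on one whole color class are eventually negative.

### 2.3. Planar maps

Geographic maps usually contain triangles, which add cubic terms to (3). The true value can then be a strict local maximum without being the global one. The next theorem shows that this situation is hard to recognize.

**Theorem 3.** *Consider planar maps with $a_{ij}\in\{0,1\}$ and Gaussian models with one covariate, $\beta=1$ and rational variances, satisfying Assumptions 1 and 2. It is NP-hard to distinguish between the following cases:*

- *(a) $\mathcal M=\{\mathbf 0\}$, so that $\hat{\boldsymbol\rho}$ is consistent;*
- *(b) $\max F>0$, so that $\hat{\boldsymbol\rho}$ eventually stays away from $\mathbf 0$.*

*This remains true when $\mathbf D+\mathbf N$ is required to be positive definite.*

*Proof.* See Appendix B. ∎

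**Corollary 3.** *Given a planar map and integer data, it is NP-hard to decide whether $\ell(\boldsymbol\rho)>\ell(\mathbf 0)$ for some $\boldsymbol\rho\in(-1,1)^n$.*

*Proof.* Take an instance of Theorem 3. Multiply the $2n$ variances of the covariates and innovations by a common denominator. Using its binary expansion, write each resulting integer as a sum of polynomially many squares. For each square $a^2$, create two periods in which the corresponding series equals $a$ and $-a$ and the other $2n-1$ series equal zero. Put $y_{it}=x_{it}+\epsilon_{it}$.

The $2n$ series have zero sample means and zero sample covariances, and their sample variances are proportional to the given ones. The calculation in Lemma 1 is then exact, so $\ell(\boldsymbol\rho)-\ell(\mathbf 0)=TF(\boldsymbol\rho)$. By continuity, $F$ is positive somewhere in the open cube if it is positive somewhere in the closed cube. ∎

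Hence, unless P = NP, no rule for choosing starting values turns Fisher scoring into a polynomial-time method for finding the global maximum on all planar maps.

### 2.4. Specific variances

The remedy is to fit one variance per region, as Aquaro et al. (2021) do in their model. Let $\hat\sigma_i^2(\boldsymbol\rho,\mathbf b)$ be the sample variance over time of the $i$-th entry of $(\mathbf I-\mathbf{WP})\mathbf y_t-\mathbf X_t\mathbf b$.

**Proposition 1.** *Let $(\tilde{\boldsymbol\rho},\tilde{\boldsymbol\beta})$ maximize*

$$
\ln\det(\mathbf I-\mathbf{WP})-\frac12\sum_i\ln\hat\sigma_i^2(\boldsymbol\rho,\mathbf b)
$$

*over $[-1,1]^n\times\mathcal B$, where $\mathcal B$ is a compact set containing $\boldsymbol\beta$. Then $\tilde{\boldsymbol\rho}\to\mathbf 0$ almost surely, whatever the value of $\Lambda$.*

*Proof.* As in Lemma 1, $\hat\sigma_i^2$ converges uniformly to

$$
\sigma_i^2+\operatorname{Var}\{\mathbf x_{it}^\top(\boldsymbol\beta-\mathbf b)\}+\sum_jw_{ij}^2\rho_j^2\operatorname{Var}(y_{jt}).
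$$

This is at least the squared length of row $i$ of $\mathbf B=(\mathbf I-\mathbf{WP})\operatorname{diag}(\sigma_j)$. By Hadamard's inequality, the limit criterion is at most $-\sum_j\ln\sigma_j$, which is its value at $(\mathbf 0,\boldsymbol\beta)$.

Equality requires the rows of $\mathbf B$ to be orthogonal. Normalizing them gives an orthogonal matrix, and Lemma 2 yields $\boldsymbol\rho=\mathbf 0$. Uniform convergence completes the proof. ∎

## 3. Application to lattices

The values in this section follow from the formulas above and involve no simulation.

**Rook grids.** Consider a $k\times k$ block whose regions and their neighbors all have four neighbors. Suppose that $s_j\le s$ in the block. There $\kappa_j\le s/4$, and $N_{ij}=1/16$ for neighbors. The largest adjacency eigenvalue of the block is $4\cos(\pi/(k+1))$, so (4) gives

$$
\Lambda\ge\frac{\cos(\pi/(k+1))}{s}.
$$

Take the $12\times12$ grid of Cruz et al. (2025) and its central $8\times8$ block. If the response variance in the block is 7% below $\bar\sigma^2$, all 144 limiting coefficients are nonzero. If it is 20% below, then $\Lambda>1.17$ and some limiting coefficient exceeds $0.41$ in absolute value.

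The heteroskedastic simulation of Cruz et al. cannot reveal this mechanism. Its variances are drawn afresh for every region and period, so all regions have the same long-run variance.

**Complete bipartite maps.** Let the two classes have sizes $n_1,n_2$, with $a_{ij}=1$ between classes, and let $s_j$ take the values $s_{(1)},s_{(2)}$ on them. Then $\Lambda=(s_{(1)}s_{(2)})^{-1/2}$. Suppose that $\Lambda>1$. By uniqueness in Theorem 2, $|\rho_j^*|$ is constant on each class. For a checkerboard with absolute values $r_1,r_2$,

$$
F=\ln(1+r_1r_2)-\frac n2\ln\Big\{1+\frac1n\Big(\frac{n_2}{n_1}s_{(1)}r_1^2+\frac{n_1}{n_2}s_{(2)}r_2^2\Big)\Big\}.
$$

Maximizing first over $r_2/r_1$ and then over $r_1r_2$ gives

$$
\frac{r_2}{r_1}=\frac{n_2}{n_1}\sqrt{\frac{s_{(1)}}{s_{(2)}}},\qquad r_1r_2=\frac n{n-2}(\Lambda-1),
$$

provided that both values are at most one. Take $n_1=n_2\to\infty$ and variance ratios $1\pm\delta$ with $\delta\to0$. Then $\max_j|\rho_j^*|/\sqrt{\Lambda-1}\to1$, so part 3 of Theorem 2 is asymptotically sharp.

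The smallest case consists of three independent regions in a row, without covariates. With variances $(1.05,\,0.90,\,1.05)$, the estimator approaches

$$
\pm(0.399,\,-0.216,\,0.399).
$$

## 4. Conclusions

With a common variance in the likelihood, specific spatial coefficients can absorb differences in regional variance and report them as spatial influence. An examination of the expected score does not detect this, because the true value remains a stationary point.

On bipartite maps, one eigenvalue decides whether the failure occurs, and the limit is a checkerboard that is unique up to sign. On planar maps, the same decision is computationally hard. Specific coefficients estimated by likelihood should therefore be accompanied by specific variances, particularly when testing for a common coefficient.

The results concern fixed maps and regressions with regional intercepts. They do not cover the instrumental variable estimator of Cruz et al. (2025). Nor do they show that the homicide estimates in that paper, obtained with a common intercept and a strong time lag, are spurious. The limit of the estimator under strong true dependence is not determined here.

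## Appendix A. Proof of Theorem 2

The threshold is Theorem 1 with $\chi=2$. From now on let $\Lambda>1$, so that $\max F>0$.

**Step 1: signs.** Let $\mathbf J=\operatorname{diag}(\tau_j)$. Since $\mathbf{JS}=-\mathbf{SJ}$, the matrix $\mathbf K=-\mathbf{SJ}$ is skew-symmetric. For $\mathbf R=\operatorname{diag}(\mathbf r)$, define

$$
Z(\mathbf r)=\det(\mathbf I+\mathbf{KR})=\sum_{U\subseteq\{1,\dots,n\}}\det(\mathbf K_{UU})\prod_{j\in U}r_j .
$$

Principal minors of a real skew-symmetric matrix are nonnegative, and those of odd order vanish. Thus $Z$ is an even polynomial with nonnegative coefficients and constant term one. The coefficient of $r_ir_j$ is $N_{ij}$.

It follows that

$$
\det(\mathbf I-\mathbf{SP})=Z(\mathbf J\boldsymbol\rho)\le Z(|\rho_1|,\dots,|\rho_n|).
$$

Equality requires $(\tau_i\rho_i)(\tau_j\rho_j)\ge0$ for all neighbors $i,j$. Hence $\max F$ equals the maximum over $[0,1]^n$ of

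$$
f(\mathbf r)=\ln Z(\mathbf r)-\frac n2\ln v(\mathbf r).
$$

A maximizer $\mathbf r$ of $f$ is nonzero, because $\max f>0$. If it had a zero entry, there would be neighbors with $r_j=0<r_i$. Then $\partial Z/\partial r_j\ge N_{ij}r_i>0$ and $\partial v/\partial r_j=0$, so increasing $r_j$ would increase $f$.

Every maximizer of $f$ is therefore strictly positive. By connectedness, $\mathcal M$ consists of the vectors $\pm\mathbf{Jr}$, where $\mathbf r$ maximizes $f$.

**Step 2: concavity.** The claim is that

$$
\Psi(\mathbf u)=Z(\sqrt{u_1},\dots,\sqrt{u_n})^{2/n}
$$

is strictly concave on $(0,\infty)^n$. Concavity of principal-minor polynomials after a fractional power substitution is studied by Alimohammadi et al. (2021) under the name fractional log-concavity. A direct proof is given here because the exact exponents and strictness are needed.

For positive $\mathbf r$, put $\mathbf L=\mathbf R^{1/2}\mathbf K\mathbf R^{1/2}$ and

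$$
\mathbf Q=(\mathbf I+\mathbf L)^{-1}\mathbf L=\mathbf R^{1/2}(\mathbf I+\mathbf{KR})^{-1}\mathbf K\mathbf R^{1/2}.
$$

Differentiation of the determinant gives

$$
r_j\frac{\partial\ln Z}{\partial r_j}=Q_{jj},\qquad r_jr_k\frac{\partial^2\ln Z}{\partial r_j\partial r_k}=-Q_{jk}Q_{kj}. \tag{A.1}
$$

Since $\mathbf L^\top=-\mathbf L$,

$$
\mathbf{QQ}^\top=\tfrac12(\mathbf Q+\mathbf Q^\top)=\mathbf L^\top\mathbf L(\mathbf I+\mathbf L^\top\mathbf L)^{-1}. \tag{A.2}
$$

In particular, $Q_{jj}=\sum_kQ_{jk}^2$. This number is positive because no column of $\mathbf L$ vanishes.

Fix $\mathbf z\ne\mathbf 0$ and consider the line $u_j(t)=r_j^2(1+2tz_j)$. At $t=0$, the first two derivatives of $\sqrt{u_j(t)}$ are $r_jz_j$ and $-r_jz_j^2$. Let $g(t)=\ln Z(\sqrt{\mathbf u(t)})$, and let $\mathbf E$ be the symmetric matrix with entries $E_{jk}=z_jQ_{jk}+z_kQ_{kj}$. By (A.1) and (A.2),

$$
g'(0)=\sum_jQ_{jj}z_j=\tfrac12\operatorname{tr}\mathbf E,
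$$

$$
g''(0)=-\sum_{j,k}Q_{jk}Q_{kj}z_jz_k-\sum_jQ_{jj}z_j^2=-\tfrac12\|\mathbf E\|_F^2 .
$$

As $\Psi=e^{2g/n}$ along the line,

$$
\frac{d^2\Psi}{dt^2}\Big|_{t=0}=-\frac{\Psi}{n}\Big\|\mathbf E-\frac{\operatorname{tr}\mathbf E}{n}\mathbf I\Big\|_F^2\le0 .
$$

Suppose that equality holds, so that $\mathbf E=c\mathbf I$. Then $z_j=c/(2Q_{jj})$. Hence $c\ne0$, and all $z_j$ have the same strict sign.

From $\mathbf{JLJ}=\mathbf L^\top$ it follows that $Q_{kj}=\tau_j\tau_kQ_{jk}$. For distinct regions of the same color, $0=E_{jk}=(z_j+z_k)Q_{jk}$, so $Q_{jk}=Q_{kj}=0$. For regions of different colors, $Q_{jk}+Q_{kj}=0$. Thus $\mathbf Q+\mathbf Q^\top$ is diagonal, and by (A.2) so is $\mathbf L^\top\mathbf L$.

However, two regions $j,k$ at distance two satisfy

$$
(\mathbf L^\top\mathbf L)_{jk}=\sqrt{r_jr_k}\sum_ir_iS_{ij}S_{ik}>0 .
$$

This contradiction proves strict concavity.

**Step 3: uniqueness.** In the variables $u_j=r_j^2$, the function $v$ is affine and $e^{2f/n}=\Psi/v$. Let $\mu$ be the maximum of this ratio. By Step 1, every maximizer lies in $(0,1]^n$. It also maximizes the strictly concave function $\Psi-\mu v$ on that convex set. So $f$ has a unique maximizer $\mathbf r$, and $\boldsymbol\rho^*=\mathbf{Jr}$ satisfies parts 1 and 2.

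**Step 4: size.** Let $\bar r=\max_jr_j$. If $\bar r=1$, part 3 holds. Otherwise $\mathbf r$ is an interior maximizer, and (A.1) gives

$$
Q_{jj}=\kappa_jr_j^2/v(\mathbf r)\le\kappa_jr_j^2 .
$$

The spectral norm of $\mathbf L$ is at most $\bar r$. By (A.2),

$$
Q_{jj}\ge\frac{(\mathbf L^\top\mathbf L)_{jj}}{1+\bar r^2}=\frac{r_j(\mathbf{Nr})_j}{1+\bar r^2}.
$$

Hence $\mathbf D^{-1}\mathbf{Nr}\le(1+\bar r^2)\mathbf r$ entrywise. Since $\mathbf r$ is positive, $\Lambda\le1+\bar r^2$, which proves part 3.

**Step 5: symmetry.** Reverse the signs of the centered series in the regions with $\tau_j=-1$. Under the hypothesis of part 4, this preserves the law of the data. Since $\mathbf J(\mathbf I-\mathbf{WP})\mathbf J=\mathbf I+\mathbf{WP}$, it changes $\ell(\boldsymbol\rho)$ into $\ell(-\boldsymbol\rho)$. Thus $\hat{\boldsymbol\rho}$ and $-\hat{\boldsymbol\rho}$ have the same law, and part 4 follows from part 1 and Lemma 1. ∎

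## Appendix B. Proof of Theorem 3

The reduction is from positive planar 1-in-3-SAT. An instance is a collection of clauses, each containing three variables, whose variable–clause incidence graph is planar. It is satisfiable if some assignment makes exactly one variable true in every clause. Deciding satisfiability is NP-complete (Mulzer and Rote, 2008, Proposition 3.3).

Two lemmas are needed. The first shows that the cubic term of a triangle encodes a clause. For $\mathbf a\in[-1,1]^3$ and $d\ge0$, put

$$
\Sigma(\mathbf a)=a_1+a_2+a_3,\qquad \psi_d(\mathbf a)=\tfrac13\|\mathbf a\|^2-2a_1a_2a_3+\tfrac d2\Sigma(\mathbf a)^2 .
$$

Let $\mathcal A$ consist of $\mathbf 0$ and the three permutations of $(1,-\frac12,-\frac12)$. Then $\psi_d=0$ on $\mathcal A$.

**Lemma 3.** *There is an absolute rational constant $c_0\in(0,1]$ such that, for $d>0$ and $\mathbf a\in[-1,1]^3$:*

1. *$\psi_d(\mathbf a)\ge-9/(2d)$;*
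2. *$\psi_d(\mathbf a)\ge c_0-9/(2d)$ if $\mathbf a$ is at distance at least $1/4$ from $\mathcal A$ in the maximum norm;*
3. *$\psi_d(\mathbf a)\ge\|\mathbf a\|^2/6$ if $\|\mathbf a\|_\infty\le1/4$.*

*Proof.* First let $\Sigma(\mathbf a)=0$. If $a_1a_2a_3\le0$, then $\psi_0(\mathbf a)\ge\|\mathbf a\|^2/3$. Otherwise, up to order, $\mathbf a=(t,-t/2+u,-t/2-u)$ with $0<t\le1$, and

$$
\psi_0(\mathbf a)=\tfrac12t^2(1-t)+(\tfrac23+2t)u^2 .
$$

So on the section $\Sigma=0$ of the cube, $\psi_0$ is nonnegative and vanishes exactly on $\mathcal A$.

Any point $\mathbf a$ of the cube is at $\ell_1$-distance $|\Sigma(\mathbf a)|$ from a point $\mathbf a'$ of that section. The partial derivatives of $\psi_0$ are at most $8/3$ in absolute value. Therefore

$$
\psi_0(\mathbf a)+3|\Sigma(\mathbf a)|\ge\psi_0(\mathbf a')+\tfrac13|\Sigma(\mathbf a)| .
$$

The left side is thus nonnegative and vanishes only on $\mathcal A$. By compactness, it is at least some $c_0>0$ on the set in part 2. Parts 1 and 2 follow from $\frac d2\Sigma^2\ge3|\Sigma|-\frac9{2d}$.

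For part 3, $|a_1a_2a_3|^{1/3}\le1/4$ and $|a_1a_2a_3|^{2/3}\le\|\mathbf a\|^2/3$, so $2|a_1a_2a_3|\le\|\mathbf a\|^2/6$. ∎

The second lemma allows the weights to be made small without losing planarity. Let $G_0$ be a connected graph with $\nu$ vertices, called the core, and let $d\ge6\nu$ be an integer. Attach leaves to each core vertex until its degree is $d$. The core block $\mathbf S_0$ of $\mathbf S$ is then the adjacency matrix of $G_0$ divided by $d$.

Write $\boldsymbol\rho=(-\boldsymbol\xi,\mathbf z)$, with $\boldsymbol\xi$ indexed by the core and $\mathbf z$ by the leaves. Put $\mathbf Y=\mathbf S_0\operatorname{diag}(\boldsymbol\xi)$, so that $\|\mathbf Y\|_F\le\nu/d<1/2$ on the cube.

**Lemma 4.** *Suppose that $\kappa_j\le1$ on the core, and that $F(-\boldsymbol\xi,\mathbf 0)\le-\gamma\|\boldsymbol\xi\|^2$ on $[-1,1]^\nu$ for some $\gamma>0$. If every leaf has $\kappa_j=\kappa_L=16/\gamma$, then $\mathcal M=\{\mathbf 0\}$.*

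*Proof.* Let $\zeta_j$ be $1/d$ times the sum of $\mathbf z$ over the leaves of $j$. Then $|\zeta_j|\le1$ and $\|\boldsymbol\zeta\|\le\|\mathbf z\|$. Eliminating the leaves by a Schur complement gives

$$
\det(\mathbf I-\mathbf{SP})=\det\{\mathbf I+\mathbf Y+\operatorname{diag}(\xi_j\zeta_j)\}\le\det(\mathbf I+\mathbf Y)\prod_j(1+2|\xi_j\zeta_j|).
$$

The last step factors out $\mathbf I+\mathbf Y$ and applies Hadamard's inequality, using $\|(\mathbf I+\mathbf Y)^{-1}\|\le2$. Since $v(-\boldsymbol\xi,\mathbf 0)\le2$,

$$
F(-\boldsymbol\xi,\mathbf z)\le-\gamma\|\boldsymbol\xi\|^2+2\min\{\nu,\|\boldsymbol\xi\|\|\mathbf z\|\}-\frac n2\ln\Big(1+\frac{\kappa_L\|\mathbf z\|^2}{2n}\Big).
$$

If $\kappa_L\|\mathbf z\|^2\ge2n$, the right side is at most $2\nu-\frac n2\ln2$, which is negative because $n>6\nu$. Otherwise, the inequality $\ln(1+t)\ge t/2$ on $[0,1]$ bounds it by

$$
-\gamma\|\boldsymbol\xi\|^2+2\|\boldsymbol\xi\|\|\mathbf z\|-\frac2\gamma\|\mathbf z\|^2 .
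$$

This is negative unless $\boldsymbol\rho=\mathbf 0$. ∎

**Step 1: preparing the formula.** Discard unused variables. To connect two components containing variables $p$ and $p'$, add clauses $\{p,a,b\}$ and $\{b,c,p'\}$ with new variables $a,b,c$. These clauses can always be satisfied, and planarity is preserved. So the incidence graph may be assumed connected.

Next, for each occurrence of a variable $p$ in a clause, replace that occurrence by a new variable $p'$ and add the following gadget. Take the graph of the three-dimensional cube and distinguish one edge. Give a new variable to each of the other eleven edges. Give each of the eight vertices the clause formed by its three edges, reading the distinguished edge as $p$ at one endpoint and as $p'$ at the other.

Adding the eight constraints shows that $p+p'$ is even, so $p=p'$. Both common values are feasible, because the cube has perfect matchings with and without the distinguished edge. Satisfiability is therefore unchanged.

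The new incidence graph is connected and planar. It has no cycle shorter than eight. Indeed, a cycle inside a gadget is a subdivided cycle of the cube, and any other cycle crosses at least two gadgets, using at least six edges in each.

Let the resulting formula have $m$ clauses and $\nu\le3m$ variables, and let variable $j$ belong to $k_j\ge1$ clauses. Define $G_0$ by joining two variables when they share a clause. This replaces each clause vertex by a triangle, so $G_0$ is connected and planar. As the incidence graph has no cycles of length four or six, every edge of $G_0$ belongs to exactly one clause and every triangle of $G_0$ is a clause.

**Step 2: the model.** Put

$$
\eta=\frac{c_0}{18m},\qquad \theta=\frac13-\eta,\qquad d=\Big\lceil\frac{18m}{\eta}\Big\rceil .
$$

Then $d\ge6\nu$. Attach leaves as above, which preserves planarity, and set

$$
\kappa_j=k_j\Big(\frac1{d^2}+\frac{2\theta}{d^3}\Big)\le1\quad\text{on the core},\qquad \kappa_L=\frac{16d^3}{\eta}\quad\text{on the leaves}.
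$$

These values come from a model of the required kind. Define $s_j=\kappa_j/\sum_iw_{ij}^2$. A leaf has $s_j=\kappa_Ld^2>n$, so the mean $\bar s$ of the $s_j$ exceeds one. Take $\beta=1$ and independent centered Gaussian variables with

$$
\operatorname{Var}(\epsilon_{jt})=s_j/\bar s,\qquad \operatorname{Var}(x_{jt})=s_j(1-1/\bar s).
$$

Then $\bar\sigma^2=1$ and $\operatorname{Var}(y_{jt})=s_j$. The construction takes polynomial time.

**Step 3: expansion on the core.** Let $\boldsymbol\xi_C$ be the restriction of $\boldsymbol\xi$ to clause $C$, and put

$$
q=\sum_C\|\boldsymbol\xi_C\|^2=\sum_jk_j\xi_j^2 .
$$

Then $\|\boldsymbol\xi\|^2\le q\le3m$ and $\|\mathbf Y\|_F^2=2q/d^2$. In the trace expansion of $\ln\det(\mathbf I+\mathbf Y)$, the terms of order at least four sum to at most $\|\mathbf Y\|_F^4/2$ in absolute value. Hence

$$
\ln\det(\mathbf I+\mathbf Y)=-\frac1{d^2}\sum_{\{i,j\}\in E(G_0)}\xi_i\xi_j+\frac2{d^3}\sum_C\prod_{j\in C}\xi_j+e_1,\qquad |e_1|\le\frac{2q^2}{d^4}.
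$$

Also $\sum_j\kappa_j\xi_j^2\le2q/d^2$ and $|\ln(1+t)-t|\le t^2/2$ for $t\ge0$, so

$$
\frac n2\ln v(-\boldsymbol\xi,\mathbf 0)=\frac q{2d^2}+\frac{\theta q}{d^3}+e_2,\qquad |e_2|\le\frac{q^2}{d^4}.
$$

Subtracting and grouping the edges by clauses gives

$$
\Big|d^3F(-\boldsymbol\xi,\mathbf 0)-\eta q+\sum_C\psi_d(\boldsymbol\xi_C)\Big|\le\frac{3q^2}d\le\frac{\eta q}2 . \tag{B.1}
$$

**Step 4: satisfiable formulas.** Given a satisfying assignment, put $\xi_j=1$ for true variables and $\xi_j=-1/2$ for false ones. Every $\psi_d(\boldsymbol\xi_C)$ vanishes. By (B.1), $F(-\boldsymbol\xi,\mathbf 0)\ge\eta q/(2d^3)>0$, so case (b) holds.

**Step 5: unsatisfiable formulas.** The claim is that

$$
\sum_C\psi_d(\boldsymbol\xi_C)\ge3\eta q\qquad\text{for all }\boldsymbol\xi\in[-1,1]^\nu . \tag{B.2}
$$

If some $\boldsymbol\xi_C$ is at distance at least $1/4$ from $\mathcal A$, parts 1 and 2 of Lemma 3 bound the sum below by

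$$
c_0-\frac{9m}{2d}\ge\frac{c_0}2\ge3\eta q .
$$

Otherwise, each $\xi_j$ is at distance less than $1/4$ from exactly one of $-1/2$, $0$ and $1$. Round it to that value. Each clause then becomes either $\mathbf 0$ or a permutation of $(1,-\frac12,-\frac12)$.

Clauses of these two kinds cannot share a variable. By connectedness, all clauses are of the same kind. The second kind would give a satisfying assignment, so $\|\boldsymbol\xi\|_\infty<1/4$. Part 3 of Lemma 3 now bounds the sum below by $q/6\ge3\eta q$. This proves (B.2).

Equations (B.1) and (B.2) give $F(-\boldsymbol\xi,\mathbf 0)\le-\eta d^{-3}\|\boldsymbol\xi\|^2$. Lemma 4 with $\gamma=\eta/d^3$ shows that case (a) holds.

**Step 6: the Hessian.** For every formula, satisfiable or not,

$$
\boldsymbol\rho^\top(\mathbf D+\mathbf N)\boldsymbol\rho=\frac1{d^2}\sum_C\Sigma(\boldsymbol\xi_C)^2+\frac{2\theta q}{d^3}-2\boldsymbol\xi^\top\boldsymbol\zeta+\kappa_L\|\mathbf z\|^2 .
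$$

This is at least $2\theta d^{-3}\|\boldsymbol\xi\|^2-2\|\boldsymbol\xi\|\|\mathbf z\|+\kappa_L\|\mathbf z\|^2$. The latter is positive for $\boldsymbol\rho\ne\mathbf 0$, because $2\theta\kappa_L/d^3=32\theta/\eta>1$. ∎

**Sharpness of $\chi-1$ in Theorem 1.** Take $G_0$ to be the complete graph on $\chi\ge2$ vertices, with $\kappa_j=(1+\delta)/d^2$ on the core for a fixed $\delta>0$. As $d\to\infty$, the expansion used in Step 3 gives, uniformly on the cube,

$$
F(-\boldsymbol\xi,\mathbf 0)=-\frac{(\sum_j\xi_j)^2+\delta\|\boldsymbol\xi\|^2}{2d^2}+O(d^{-3}\|\boldsymbol\xi\|^2).
$$

For large $d$, Lemma 4 applies with $\gamma=\delta/(4d^2)$. It yields a map of chromatic number $\chi$ on which the estimator is consistent, with variances realized as in Step 2. Evaluating (4) at the indicator of the core gives $\Lambda\ge(\chi-1)/(1+\delta)$, which is arbitrarily close to $\chi-1$.
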